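# Optimal eigen-componentwise convergence of incremental gradient methods on least-squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When stochastic gradient descent (SGD) is run on a least-squares problem, the error components along the leading singular vectors decay quickly at first, then pass through a phase transition and slow down. We ask whether any method using the same sampled gradients can avoid this, and show that in the worst case none can. Consider a sum of $M$ blocks of norm at most 1, and the components whose squared singular value is at least $\theta$. After $k$ epochs, every randomized method has worst-case error at least $(2k+\theta)^{-C\sqrt k}\rho^k$ in these components, where $\rho$ is the convergence factor of full-gradient Chebyshev iteration on $[\theta,M]$. Sampling therefore gains at most a root-exponential factor, up to a logarithm in the exponent, and the optimal asymptotic rate is exactly $\rho$. We also determine the number of epochs needed for accuracy $\epsilon$, up to a factor $O((\log\log(1/\epsilon))^2)$ in general and up to a constant in three regimes.

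## 1 Introduction

SGD and its variance-reduced variants minimize a sum $F=\sum_{i=1}^M f_i$ by evaluating one gradient $\nabla f_i$ at a time. We call such methods *incremental*, and call $M$ evaluations an *epoch*. Their complexity on strongly convex problems is well understood [1, 4, 15, 19]. Suppose each $f_i$ is convex and 1-smooth, $F$ is $\theta$-strongly convex, and $L=\log(1/\epsilon)$ is large. Then accuracy $\epsilon$ takes

$$O\left(\frac{L}{\log(2+\theta)}+\frac{L}{\sqrt\theta}\right) \tag{1}$$

epochs [2, 11]. Full-gradient methods need order $L\sqrt{M/\theta}$.

For a least-squares (LS) problem $\min_x\frac12\|Ax-b\|^2$, one can also follow the error along each right singular vector $v_\ell$ of $A$. Jiao, Jin and Lu [12] and Steinerberger [18] showed that randomized Kaczmarz damps the components with large singular values $\sigma_\ell$ first. Chen and Nakatsukasa [6] extended this to SGD, and described a phase transition after which these components lose their speed.

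Our goal is to decide whether this slowdown belongs to SGD or to the problem. We ask how fast the best incremental method can reduce the components with $\sigma_\ell^2\ge\theta$, when smaller singular values are present but their components do not count as error. For Chebyshev iteration their presence costs nothing, so one might expect (1) to survive as well.

It does not. First, we prove that the best asymptotic rate per epoch is exactly that of Chebyshev iteration (Theorem 5.2). This holds for all randomized adaptive methods when the $f_i$ are blocks of rows. Next, we prove a root-exponential barrier for single rows, valid for all linear methods with data-independent parameters (Theorem 5.3). Finally, we give algorithms and show that the right replacement for (1) is

$$\min\left\{\frac{L^2}{\log^2(2+\theta)}+\frac{L}{\sqrt\theta},\ \ L\sqrt{M/\theta}\right\}, \tag{2}$$

up to a factor $O(\log^2L)$ (Theorem 8.1). The small singular values square the first term of (1), until full gradients become the better choice.

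The closest algorithms are those for principal component regression [3, 9, 13]. At a constant spectral gap, the reductions in [3, 9] make order $L$ high-accuracy ridge regression calls. With the solver of [2] this costs $O(L^2+L^2/\sqrt\theta)$ epochs. Jin and Sidford [13] improve the dependence on the gap, with powers of $L$ suppressed. For eigencomponent error, our upper bound removes a factor $L$ from the second term. Our lower bound, which also applies to principal component regression, shows that the square in the first term is needed. The finite-sum lower bounds in [1, 4, 11, 15, 19] for strongly convex problems are linear in $L$ and do not detect this effect.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf e_j$ for coordinate vectors, and $T_n$ for Chebyshev polynomials. The letters $c,C$ denote positive absolute constants that may change from line to line.

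## 2 Motivation: Chen and Nakatsukasa's paper

Suppose $A$ has $M$ rows $a_i$ of norm at most 1, and take the SGD step $x_{t+1}=x_t+(b_i-\langle a_i,x_t\rangle)a_i$ with $i$ uniform. By [6, Theorem 4.1],

$$\mathbb E\langle x_t-x_*,v_\ell\rangle=\left(1-\frac{\sigma_\ell^2}{M}\right)^t\langle x_0-x_*,v_\ell\rangle. \tag{3}$$

After $k$ epochs, the mean of a component with $\sigma_\ell^2\ge1$ has shrunk by a factor $e^{-k}$ or better, whatever the other singular values are. The second-moment bounds in [6], however, involve $\sigma_{\min}$, and in their experiments the components follow (3) only for a limited time.

The cause is that slow components keep producing gradient noise, which spreads to the other singular vectors. Decaying step sizes, averaging and variance reduction all reduce this noise. Can some combination of them, or a different method altogether, keep the actual error near $e^{-ck}$?

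For $\theta=1$, our results say that the best worst-case error lies between $e^{-C\sqrt k\log 2k}$ and $Ce^{-c\sqrt k}$ for $k\le M$. As $k\to\infty$, the best factor per epoch is $(\sqrt M-1)/(\sqrt M+1)$.

## 3 Eigencomponent Convergence with Full Gradients

Let $A$ have $N$ columns and full column rank, and split its rows into blocks $A_1,\dots,A_M$. Put

$$f_i(x)=\tfrac12\|A_ix-b_i\|^2,\qquad F=\sum_i f_i,\qquad H_i=A_i^\top A_i,\qquad H=\sum_iH_i.$$

A problem is *admissible* if $\|A_i\|\le1$ for all $i$ and $Ax_*=b$ for some $x_*$ with $\|x_*\|\le1$. Then $\nabla f_i(x)=H_i(x-x_*)$.

A query $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A method knows $M$, $N$ and a threshold $\theta>0$. It chooses its queries and output as arbitrary measurable functions of earlier answers and its own randomness.

Let $P$ be the orthogonal projector onto $\operatorname{span}\{v_\ell:\sigma_\ell^2\ge\theta\}$. For an integer $k\ge1$, define

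$$\mathcal E_k=\inf_{\text{methods}}\ \sup_{\text{problems}}\ \left(\mathbb E\|P(x-x_*)\|^2\right)^{1/2}.$$

Here $x$ is the output after $kM$ queries, and the supremum is over admissible problems of all dimensions. Write

$$\kappa=\frac M\theta,\qquad \rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$

and assume $\kappa\ge8$ throughout. Since $-\log\rho(\kappa)=2\operatorname{artanh}\kappa^{-1/2}$, we have

$$\rho(\kappa_0)\ge\rho(\kappa_1)\exp\left(-3(\kappa_0^{-1/2}-\kappa_1^{-1/2})\right)\qquad(4\le\kappa_0\le\kappa_1\le\infty). \tag{4}$$

The classical Chebyshev iteration is our baseline.

**Proposition 3.1.** $\mathcal E_k\le2\rho(\kappa)^k$.

*Proof.* With $k$ full gradients we can form $x$ with $x-x_*=-q(H)x_*$, for any polynomial $q$ of degree $k$ with $q(0)=1$. Take $T_k$ transplanted to $[\theta,M]$ and normalized at 0. It has modulus at most $2\rho(\kappa)^k$ on that interval. ∎

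## 4 Eigencomponent Convergence of Linear Schemes: General Results

Our hard matrices have exactly one small eigenvalue. An error vector whose other components are tiny must be nearly parallel to the corresponding eigenvector. That eigenvector depends rationally on the data, whereas a linear method produces polynomials. We arrange for $n$ of these rational functions to share a pole, and use a determinant to show that the method pays for each of them separately.

Fix an integer $k\ge1$ and numbers $4\le\kappa_0\le4k$ and $0<\delta\le1/2$. In this section,

$$n=\lceil\sqrt k\rceil,\qquad \rho=\rho(\kappa_0),\qquad R=k/\delta\ge2,\qquad B=36k^4.$$

Note that $n\le k$ and $n^2\le2k$. For $h>0$, let $\mathcal G(h)=\{ih/B:1\le i\le B\}$.

**Lemma 4.1.** Let $q$ be a real polynomial of degree at most $r$, where $1\le r\le3k^2$.

(a) There are $\lfloor B/(4r^2)\rfloor\ge1$ consecutive points of $\mathcal G(h)$ at which $|q|\ge\frac12\max_{[0,h]}|q|$.

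(b) If $h\le1$, then $|q(1)|\le(4/h)^r\max_{[0,h]}|q|$.

*Proof.* Markov's inequality gives $|q'|\le(2r^2/h)\max_{[0,h]}|q|$ on $[0,h]$. So $|q|$ is at least half its maximum on a subinterval of length $h/(4r^2)$, which proves (a). Part (b) follows from Chebyshev's bound $|q(1)|\le T_r(2/h-1)\max_{[0,h]}|q|$. ∎

We now construct the matrices. Define $\lambda_1,\dots,\lambda_n\in[1,\kappa_0]$ by

$$\frac1{\lambda_j}=\frac1{\kappa_0}+\left(1-\frac1{\kappa_0}\right)\sin^2\frac{(2j-1)\pi}{4n}.$$

Their reciprocals are the zeros of $T_n$ transplanted to $[1/\kappa_0,1]$. The spacing of these zeros and the inequality $\sin x\ge2x/\pi$ on $[0,\pi/2]$ give

$$|\lambda_i-\lambda_j|\ge c/n^2\quad(i\ne j),\qquad \sum_j\lambda_j\le7n^2. \tag{5}$$

A *window* is a list $z_1,\dots,z_n$ of consecutive points of $\mathcal G(\delta/2)$. Given a window, define $\nu_j^*$ by the partial fraction expansion

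$$1+\sum_{j=1}^n\frac{\nu_j^*}{\lambda_j-z}=\prod_{m=1}^n\frac{z-z_m}{z-\lambda_m}. \tag{6}$$

Set

$$\nu_j(\omega)=(1-\omega)\frac\delta{8n}+\omega\nu_j^*,\qquad \gamma_m(\omega)=1+\sum_{j=1}^n\frac{\nu_j(\omega)}{\lambda_j-z_m},\qquad h=\frac{\delta\rho^n}{48n\kappa_0}.$$

By (6), $\gamma_m(1)=0$ for every $m$.

For each window, each $m\le n$, each $\omega\in\mathcal G(h)$ and each $\tau\in\mathcal G(\delta/(8B))$, define $\mu$ and $w=(w_0,\dots,w_n)^\top$ by

$$\mu=z_m-\tau,\qquad w_0=\sqrt{\tau\gamma_m(\omega)},\qquad w_j=\sqrt{\nu_j(\omega)}\quad(j\ge1). \tag{7}$$

Let $\mathcal F$ be the family of these pairs $(\mu,w)$, so that $|\mathcal F|\le nB^3$. Put

$$H_{\mu,w}=\operatorname{diag}(\mu,\lambda_1,\dots,\lambda_n)+ww^\top.$$

**Lemma 4.2.** Every member of $\mathcal F$ is well defined and satisfies

$$\mu>0,\qquad \mu+\|w\|^2\le\delta,\qquad 1\le\gamma_m(\omega)\le2,\qquad w_j\ge R^{-C}\quad(0\le j\le n).$$

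The only eigenvalue of $H_{\mu,w}$ below 1 is $z_m$, and it is simple. It has the eigenvector $u$ given by

$$u_0=1,\qquad u_j=-\frac{w_0w_j}{\gamma_m(\omega)(\lambda_j-z_m)}\in[-1,0]\quad(j\ge1).$$

*Proof.* Let $\ell_j$ be the Lagrange basis polynomials for the nodes $1/\lambda_j$. Taking residues in (6) gives

$$|\nu_j^*|\le\lambda_j\prod_{i\ne j}\frac{\lambda_j}{|\lambda_j-\lambda_i|}=\lambda_j|\ell_j(0)|.$$

On $[-1,1]$, the Lagrange polynomial at a zero $x_j$ of $T_n$ is $\frac1n\left(1+2\sum_{i=1}^{n-1}T_i(x_j)T_i(x)\right)$. The point 0 corresponds to $x=-(\kappa_0+1)/(\kappa_0-1)$, where $|T_i(x)|\le\rho^{-i}$. Hence $|\nu_j^*|\le2\kappa_0\rho^{-n}$.

By the choice of $h$, it follows that $\delta/(16n)\le\nu_j(\omega)\le\delta/(4n)$ for $0\le\omega\le h$. We also have $\lambda_j-z_m\ge3/4$ and $\delta/(8B^2)\le\tau\le\delta/(8B)<z_m\le\delta/2$. These give all the stated inequalities.

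Write $\gamma=\gamma_m(\omega)$. Then $w^\top u=w_0(1-(\gamma-1)/\gamma)=w_0/\gamma$. Coordinate 0 of $(H_{\mu,w}-z_mI)u$ is $-\tau+w_0^2/\gamma=0$, and coordinate $j\ge1$ is $(\lambda_j-z_m)u_j+w_jw_0/\gamma=0$. Since $ww^\top\succeq0$, the other $n$ eigenvalues are at least $\min_j\lambda_j\ge1$. ∎

A *scheme* consists of a length $K$, real numbers $c_{ts}$ and $d_{tj}$, and flags $\chi_t,\chi_t'\in\{0,1\}$ with $\sum_t\chi_t\le k$ and $\sum_t\chi_t'\le k$. On input $(\mu,w)$ it computes

$$y^{(t)}=\mathbf e_0+\sum_{s<t}c_{ts}Z_sy^{(s)},\qquad Z_s=\operatorname{diag}(\chi_s'\mu,d_{s1},\dots,d_{sn})+\chi_sww^\top,$$

for $0\le t\le K$, and outputs $y=y^{(K)}$. There is no restriction on $K$ or on the size of the coefficients.

**Lemma 4.3.** The output of a scheme has the form

$$y_0=g(\mu)+w_0^2\,\psi_0(\mu)^\top S\phi(\mu),\qquad y_j=w_0w_j\,\psi_j^\top S\phi(\mu)\quad(j\ge1),$$

where

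$$S=\Big(I-w_0^2G_0(\mu)-\sum_{j\ge1}w_j^2G_j\Big)^{-1}.$$

All the $G_j$ are strictly lower triangular $k\times k$ matrices. The entries of $g,\phi,\psi_0,G_0$ are polynomials in $\mu$ of degree at most $k$, and $g(0)=1$. These polynomials, and $\psi_j,G_j$ for $j\ge1$, depend only on the scheme.

*Proof.* By adding unused steps, assume that exactly $k$ times $t$ have $\chi_t=1$. Let $a\in\mathbb R^k$ list the numbers $w^\top y^{(t)}$ at these times. With $d_{s0}=\chi_s'\mu$, each coordinate obeys

$$y_j^{(t)}=1_{\{j=0\}}+\sum_{s<t}c_{ts}\left(d_{sj}y_j^{(s)}+\chi_sw_j\,w^\top y^{(s)}\right).$$

By induction, for $j\ge1$ the number $y_j^{(t)}$ is $w_j$ times a fixed linear combination of earlier entries of $a$. Likewise, $y_0^{(t)}$ is a polynomial in $\mu$ with constant term 1, plus $w_0$ times such a combination with coefficients polynomial in $\mu$. The degrees are at most $\sum_s\chi_s'\le k$.

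Taking inner products with $w$ gives

$$a=w_0\phi(\mu)+\Big(w_0^2G_0(\mu)+\sum_{j\ge1}w_j^2G_j\Big)a.$$

Thus $a=w_0S\phi(\mu)$. Substitute this into $y_0=g(\mu)+w_0\psi_0(\mu)^\top a$ and $y_j=w_j\psi_j^\top a$. ∎

We can now prove the estimate behind our main lower bounds.

**Theorem 4.4.** For every scheme there is $(\mu,w)\in\mathcal F$ such that the projection of $y$ onto the eigenvectors of $H_{\mu,w}$ with eigenvalue at least 1 has norm at least $R^{-C\sqrt k}\rho^k$.

*Proof.* Let $\epsilon$ be the largest of these norms over $\mathcal F$. Since $g(0)=1$ and $\deg g\le k$, Lemma 4.1(a) gives a window with $|g(z_m)|\ge1/2$ for all $m$. Fix this window.

For each member of $\mathcal F$, the vector $y$ is within $\epsilon$ of a multiple of $u$. Hence $|y_j-y_0u_j|\le2\epsilon$. By Lemmas 4.2 and 4.3,

$$E_{jm}(\omega,\tau):=\frac{\gamma_m(\omega)}{w_0w_j}(y_j-y_0u_j)=\gamma_m(\omega)\psi_j^\top S\phi(\mu)+\frac{g(\mu)+w_0^2\psi_0(\mu)^\top S\phi(\mu)}{\lambda_j-z_m}$$

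has modulus at most $R^C\epsilon$ at all grid values of $(\omega,\tau)$.

The Neumann series of $S$ has at most $k$ terms. By (7), the right side is therefore a polynomial in $\tau$ of degree at most $(k-1)(k+1)+2k+1\le3k^2$. Lemma 4.1(a) extends the bound to $\tau=0$ at the cost of a factor 2. Consequently

$$\Delta(\omega):=\det\left[E_{jm}(\omega,0)\right]_{j,m=1}^n\quad\text{satisfies}\quad|\Delta(\omega)|\le(R^C\epsilon)^n\quad\text{on }\mathcal G(h). \tag{8}$$

We claim that $\deg\Delta\le k$. Let $\Psi$ have rows $\psi_j^\top$, and let $\Phi(\omega)$ have columns $\gamma_m(\omega)\phi(z_m)$. Put

$$G(\omega)=\sum_{j\ge1}\nu_j(\omega)G_j,\qquad D_{jm}=\frac{g(z_m)}{\lambda_j-z_m}.$$

The matrix in (8) is $D+\Psi(I-G(\omega))^{-1}\Phi(\omega)$. Since $G(\omega)$ is strictly lower triangular, $\det(I-G(\omega))=1$. The Schur complement formula gives

$$\Delta(\omega)=\det\begin{pmatrix}I-G(\omega)&-\Phi(\omega)\\ \Psi&D\end{pmatrix}.$$

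Only the first $k$ rows depend on $\omega$, and they do so affinely. This proves the claim.

Now evaluate the polynomial $\Delta$ at $\omega=1$. There $\Phi(1)=0$, so $\Delta(1)=\det D$. Cauchy's determinant formula, (5) and the grid spacing give

$$|\Delta(1)|\ge2^{-n}\,\frac{\prod_{i<j}|\lambda_i-\lambda_j|\,|z_i-z_j|}{\prod_{j,m}(\lambda_j-z_m)}\ge R^{-Cn^2}.$$

On the other hand, (8) and both parts of Lemma 4.1 give

$$|\Delta(1)|\le2(4/h)^k(R^C\epsilon)^n\le R^{Ck}\rho^{-nk}\epsilon^n.$$

Comparing and taking $n$-th roots, we obtain $\epsilon\ge R^{-C(n+k/n)}\rho^k$. Finally, $n+k/n\le3\sqrt k$. ∎

## 5 Lower Bounds

### 5.1 Block Sampling

For a given problem, call $x_0,\dots,x_K$ a *span sequence* if there are indices $i_s$ such that $x_t\in\operatorname{span}\{\nabla f_{i_s}(x_s):s<t\}$ for all $t$. The next lemma passes from span sequences to arbitrary methods. Using a random rotation for this purpose is a standard idea; see [7, 8, 17, 19, 20] for related reductions.

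**Lemma 5.1.** Let $K=kM$. Suppose that, on some admissible problem, every span sequence satisfies $\|P(x_K-x_*)\|\ge\epsilon$. Then $\mathcal E_k\ge\epsilon/\sqrt2$.

*Proof.* Let the problem have dimension $N$, and put $N'=2N(K+1)$. Identify $\mathbb R^{NN'}$ with the $N\times N'$ matrices, and let $O$ be a Haar-distributed orthogonal map of this space. The functions

$$\tilde f_i(x)=\tfrac12\|A_i(Ox-x_*\mathbf e_1^\top)\|_F^2$$

form an admissible problem. Fix the method's own randomness. Let $\tilde x_0,\dots,\tilde x_{K-1}$ be its query points and $\tilde x_K$ its output. Put $X_t=O\tilde x_t$ and $Y_t=H_{i_t}(X_t-x_*\mathbf e_1^\top)$. Query $t$ returns $O^\top Y_t$ and a value determined by $i_t$ and $X_t$.

We reveal $O$ only as it is needed. Before step $t$ it is known on $\mathcal S_t=\operatorname{span}\{\tilde x_s,O^\top Y_s:s<t\}$. By invariance of Haar measure and induction, its restriction to $\mathcal S_t^\perp$ is conditionally a uniform isometry onto $(O\mathcal S_t)^\perp$.

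The image of the part of $\tilde x_t$ orthogonal to $\mathcal S_t$ can thus be generated by projecting a fresh standard Gaussian matrix $\Omega_t$ onto $(O\mathcal S_t)^\perp$ and rescaling. We then generate $O^\top Y_t$ in the same way, with separate randomness. By induction,

$$X_t\in\operatorname{span}\{\Omega_0,\dots,\Omega_t,Y_0,\dots,Y_{t-1}\}. \tag{9}$$

The common kernel of $\Omega_0,\dots,\Omega_K$ is a uniformly distributed subspace of $\mathbb R^{N'}$ of dimension $N'/2$. Let $q$ be the projection of $\mathbf e_1$ onto it. Then $q\ne0$ almost surely, $\mathbf e_1^\top q=\|q\|^2$, and $\mathbb E\|q\|^2=1/2$.

Set $x_t=X_tq/\|q\|^2$. Then $Y_tq/\|q\|^2=\nabla f_{i_t}(x_t)$, so by (9) the $x_t$ form a span sequence for the original problem. The error of the method is therefore

$$\|P(X_K-x_*\mathbf e_1^\top)\|_F\ge\|q\|\,\|P(x_K-x_*)\|\ge\|q\|\,\epsilon.$$

Square and average over $O$ and the method's randomness. Some $O$ gives mean-square error at least $\epsilon^2/2$. ∎

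**Theorem 5.2.** For every $k\ge1$,

$$(2k+\theta)^{-C\sqrt k}\rho(\kappa)^k\le\mathcal E_k\le2\rho(\kappa)^k. \tag{10}$$

In particular, $\lim_{k\to\infty}\mathcal E_k^{1/k}=\rho(\kappa)$. If $\theta\le1/4$, then also

$$\mathcal E_k\ge\frac{e^{-3k\sqrt\theta}}{2(k+1)}. \tag{11}$$

*Proof.* The upper bound is Proposition 3.1. For the lower bound, use Section 4 with

$$\kappa_0=\min\left\{\left(1-\tfrac1{2k}\right)\kappa,\ 4k\right\},\qquad\delta=\frac1{2k(1+\theta)}.$$

As in [1, 15], we take a direct sum in which each index is responsible for its own part of the space. There is one copy of $\mathbb R^{n+1}$ for each $j\le M$ and each $(\mu,w)\in\mathcal F$. On that copy, put

$$H_i=\theta\left[\tfrac1M\operatorname{diag}(0,\lambda_1,\dots,\lambda_n)+1_{\{i=j\}}\left(\mu\mathbf e_0\mathbf e_0^\top+ww^\top\right)\right],\qquad x_*=-\frac{\mathbf e_0}{\sqrt{M|\mathcal F|}}.$$

Then $\|H_i\|\le\kappa_0/\kappa+\theta\delta\le1$, and $H=\theta H_{\mu,w}\succ0$ on the copy. With $A_i=H_i^{1/2}$ and $b_i=A_ix_*$, the problem is admissible.

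Consider a span sequence with $kM$ gradients, and fix its coefficients. At least $M/(k+1)$ indices $j$ are used at most $k$ times. For each such $j$, the vectors $\sqrt{M|\mathcal F|}(x_t-x_*)$ follow a scheme on the copies belonging to $j$, with $\chi_t=\chi_t'=1_{\{i_t=j\}}$. It is the same scheme for every $(\mu,w)$, because the coefficients are shared by all copies. Theorem 4.4 gives

$$\|P(x_K-x_*)\|\ge\frac{R^{-C\sqrt k}\rho(\kappa_0)^k}{\sqrt{(k+1)|\mathcal F|}}.$$

We have $R\le(2k+\theta)^C$ and $\kappa_0^{-1/2}-\kappa^{-1/2}\le1/(2\sqrt k)$. So (4) and Lemma 5.1 prove (10).

Inequality (11) is a version of the classical strongly convex bound. Take one-dimensional copies indexed by $j\le M$ and by the $k+1$ extreme points $\lambda$ of $T_k$ on $[\theta,1]$. On each copy put $H_i=1_{\{i=j\}}\lambda$ and $x_*=-(M(k+1))^{-1/2}$.

If $j$ is used at most $k$ times, the rescaled error on its copies is $q(\lambda)$, where $\deg q\le k$ and $q(0)=1$. Lagrange interpolation at the extreme points gives

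$$\max_\lambda|q(\lambda)|\ge1\big/T_k\left(\tfrac{1+\theta}{1-\theta}\right)\ge\rho(1/\theta)^k\ge e^{-3k\sqrt\theta}.$$

Sum over these $j$ and apply Lemma 5.1. ∎

The problems used for (10) have no squared singular value in $(\theta/4,\theta)$. Since $\|x-Px_*\|\ge\|P(x-x_*)\|$, this lower bound also holds for principal component regression with a constant spectral gap.

### 5.2 Row Sampling

If each block is a single row, as in [6], an unrestricted method can read off the whole problem in $O(1)$ epochs. Some restriction is therefore necessary. In the spirit of Arjevani and Shamir [4], call a method *oblivious* if its query points and output satisfy

$$x_t=\sum_{s<t}c_{ts}\nabla f_{i_s}(x_s),$$

where the joint law of the indices and coefficients does not depend on $(A,b)$. This covers uniformly sampled or reshuffled SGD, started at 0, with any prescribed step sizes, momentum and averaging. It also covers SVRG [14], Katyusha [2] and the methods below.

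**Theorem 5.3.** Let $1\le k\le M/(100(1+\theta))$. For every oblivious method, there is an admissible problem with $M$ single rows and $O(\sqrt k)$ columns such that, for some $\ell$ with $\sigma_\ell^2\ge\theta$,

$$\mathbb E\langle x_{kM}-x_*,v_\ell\rangle^2\ge(2k+\theta)^{-C\sqrt k}.$$

Only one squared singular value of this problem is below $\theta$.

*Proof.* Use Section 4 with $6k$ in place of $k$, $\kappa_0=24k$ and $\delta=1/(2+2\theta)$. Choose $(\mu,w)\in\mathcal F$ and $i\le\lfloor M/2\rfloor$ uniformly at random. Let rows $2i-1$ and $2i$ be $\sqrt{\theta\mu}\,\mathbf e_0^\top$ and $\sqrt\theta\,w^\top$.

For each $j\ge1$, include $\lceil\theta\lambda_j\rceil$ equal multiples of $\mathbf e_j^\top$ whose squared norms sum to $\theta\lambda_j$, in positions depending only on $i$. By (5), we have used at most $84k\theta+3k+2\le M$ rows. Make the remaining rows zero and take $x_*=-\mathbf e_0$. Then $H=\theta H_{\mu,w}$.

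Condition on the method's indices and coefficients. Since $\lfloor M/2\rfloor\ge M/3$, at least half of the pairs $\{2i-1,2i\}$ receive at most $6k$ queries. For each such $i$ the errors follow a scheme. By Theorem 4.4 and (4), the averaged value of $\|P(x_{kM}-x_*)\|^2$ is at least $(2k+\theta)^{-C\sqrt k}/(2|\mathcal F|)$. Choose a problem attaining the average, and then the largest of its $n$ mean-square components. ∎

## 6 Large Threshold

We turn to algorithms. For $1\le s\le M$, define

$$\|x\|_s^2=\|x\|^2+x^\top Hx/s,\qquad \operatorname{prox}(y)=\arg\min_x\left\{F(x)+\tfrac s2\|x-y\|^2\right\}.$$

Then $\operatorname{prox}(y)-x_*=Y(y-x_*)$, where $Y=s(sI+H)^{-1}$. For a random vector, write $|x|_s=(\mathbb E\|x\|_s^2)^{1/2}$. We need two standard facts. The second is SVRG [14], tuned as in [11].

**Lemma 6.1.** One epoch produces $x_0$ with $|x_0-x_*|_s^2\le2$.

*Proof.* Run $M$ steps $x\leftarrow x-\nabla f_i(x)$ from 0, with $i$ uniform. Each step lowers $\|e\|^2$ by at least $e^\top H_ie$, where $e=x-x_*$. Hence $\|e_t\|\le1$ and $\frac1M\sum_{t<M}\mathbb E\,e_t^\top He_t\le1$. Output the average of these $M$ iterates and use convexity. ∎

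**Lemma 6.2.** Given $y$, a guess $\hat x$ and $0<\delta\le1$, we can compute in $O(1+1/(s\delta^4))$ epochs a point $x$ with

$$\mathbb E\|x-\operatorname{prox}(y)\|_s^2\le\delta^2\|\hat x-\operatorname{prox}(y)\|_s^2.$$

*Proof.* Put $\bar H_i=H_i+(s/M)I\preceq2I$ and $\bar H=(H+sI)/M$. Let $\eta=\delta^2/5$ and $m=\lceil M/(s\eta^2)\rceil$. Starting from $z_0=\hat x$, iterate

$$z_{t+1}=z_t-\eta\left[\bar H_i(z_t-\hat x)+\tfrac1M\left(\nabla F(\hat x)+s(\hat x-y)\right)\right],$$

with $i$ uniform. In total, $m$ steps use at most $M+2m$ queries.

Let $d_t=z_t-\operatorname{prox}(y)$. The bracket equals $\bar H_id_t-(\bar H_i-\bar H)d_0$. It has conditional mean $\bar Hd_t$ and second moment at most $4d_t^\top\bar Hd_t+4d_0^\top\bar Hd_0$. Since $\eta\le1/4$,

$$\mathbb E\|d_{t+1}\|^2\le\mathbb E\|d_t\|^2-\eta\,\mathbb E\,d_t^\top\bar Hd_t+4\eta^2d_0^\top\bar Hd_0.$$

Sum over $t<m$ and use $d^\top\bar Hd=(s/M)\|d\|_s^2$. The average $\bar d$ of $d_0,\dots,d_{m-1}$ satisfies

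$$\mathbb E\|\bar d\|_s^2\le\left(\frac M{\eta sm}+4\eta\right)\|d_0\|_s^2\le\delta^2\|d_0\|_s^2.$$

Output the corresponding average of the $z_t$. ∎

For $\theta\ge1$ it is enough to repeat ridge regression, as in [9], with a shift below the threshold.

**Theorem 6.3.** Let $\theta\ge1$. For every integer $n\ge1$, $O(n^2)$ epochs give root-mean-square error at most $C(1+\theta)^{-n/8}$ in the components with $\sigma_\ell^2\ge\theta$.

*Proof.* Take $s=\sqrt\theta$ and $\delta=(1+\theta)^{-1/8}\le2^{-1/8}$. A call to Lemma 6.2 then costs $O(1)$ epochs. Start from Lemma 6.1. For $0\le j<n$, obtain $x_{j+1}$ by refining the guess $x_j$ for $\operatorname{prox}(x_j)$ with $n$ successive calls.

The errors satisfy $e_{j+1}=Ye_j+\xi_j$, where $|\xi_j|_s\le\delta^n|(I-Y)e_j|_s\le\delta^n|e_j|_s$. Thus $|e_j|_s\le\sqrt2(1+\delta^n)^n\le C$. On the range of $P$, the norm of $Y$ is at most $1/(1+\sqrt\theta)\le\delta$. Hence

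$$|Pe_{j+1}|_s\le\delta|Pe_j|_s+C\delta^n,$$

and so $|Pe_n|_s\le C\delta^n$. ∎

## 7 Small Threshold

Now let $\theta\le1$ and $s=1$. An accelerated proximal point method takes order $L/\sqrt\theta$ steps. Solving every step to high accuracy would cost another factor $L$. Warm starts remove such factors when the aim is to reduce the objective [5, 16]. Here they must do more, because the slow components keep moving long after the inner errors need to be exponentially small.

We therefore predict the next iterate with a filter that cancels slow motion to high order and has bounded gain on noise. Filters of this kind come from sigma-delta quantization, where Güntürk [10] used them to obtain exponential accuracy.

Fix integers $p\ge\theta^{-1/2}$ and $1\le J\le p^2$. Put $\alpha=1/(16p)$ and $\beta=1/(1+4\alpha)$, and define

$$V(\zeta)=\left(\frac{1-\zeta}{1-\zeta/(1+16\alpha)}\right)^p,\qquad W(\zeta)=(1-\zeta)^5V(\zeta)^2=1+\sum_{i\ge1}W_i\zeta^i.$$

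Start with $x_{-1}=x_0$ from Lemma 6.1. For $j=1,\dots,J$, set

$$y_j=(1+\beta)x_{j-1}-\beta x_{j-2},\qquad\hat x_j=x_0-\sum_{i=1}^{j-1}W_i(x_{j-i}-x_0). \tag{12}$$

Let $x_j$ be the result of one call to Lemma 6.2 for $\operatorname{prox}(y_j)$, with guess $\hat x_j$ and a small absolute constant $\delta\le1/2$. The total cost is $O(J)$ epochs.

Identify a sequence $(a_j)_{j=0}^J$ with $\sum_ja_j\zeta^j$ modulo $\zeta^{J+1}$, and give it the norm $\big(\sum_j(1+\alpha)^{2j}|a_j|^2\big)^{1/2}$. The *gain* of a power series $U=\sum_jU_j\zeta^j$ is the norm of multiplication by $U$. It is at most $\sum_{j\le J}|U_j|(1+\alpha)^j$. If $U$ is analytic on the disc $|\zeta|\le1+\alpha$, Parseval's identity also bounds it by the maximum of $|U|$ there.

For $\lambda\ge0$, the characteristic polynomial of the outer iteration is

$$Q_\lambda(\zeta)=1-\frac{(1+\beta)\zeta-\beta\zeta^2}{1+\lambda}=\left(1-\frac\zeta{\zeta_+}\right)\left(1-\frac\zeta{\zeta_-}\right),\qquad\zeta_\pm=1+2\alpha\pm\sqrt{4\alpha^2-(1+4\alpha)\lambda}.$$

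**Lemma 7.1.** The gain of $W/((1-\zeta)Q_\lambda)$ is at most $C$, uniformly in $p$, $J\le p^2$ and $\lambda\ge0$.

*Proof.* The function is the product, over $\zeta_0\in\{\zeta_+,\zeta_-\}$ counted with multiplicity, of

$$U(\zeta)=\frac{(1-\zeta)^2V(\zeta)}{1-\zeta/\zeta_0}.$$

So it suffices to bound the gain of $U$. For $|\zeta|\le1+8\alpha$ we have $|1-\zeta|\le|1+16\alpha-\zeta|$, and hence $|V(\zeta)|\le(1+1/p)^p\le e$.

Suppose first that $\zeta_0$ is not real, so $\operatorname{Re}\zeta_0=1+2\alpha$. Let $|\zeta|\le1+\alpha$. If $|\zeta_0|\ge3$, then $|1-\zeta/\zeta_0|\ge1/2$. If $|\zeta_0|<3$, then $|\zeta_0|^2-(1+\alpha)^2\ge|\zeta_0-1|^2$ implies $|\zeta_0-\zeta|\ge|\zeta_0-1|^2/5$. In that case

$$|1-\zeta|^2\le2|\zeta_0-1|^2+2|\zeta_0-\zeta|^2\le20|\zeta_0-\zeta|\le60|1-\zeta/\zeta_0|.$$

Either way, $|U|\le C$ on the disc.

If $\zeta_0$ is real, then $1\le\zeta_0\le1+4\alpha$, and so $|V(\zeta_0)|\le e\,3^{-p}$. Write

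$$U=\frac{(1-\zeta)^2(V(\zeta)-V(\zeta_0))}{1-\zeta/\zeta_0}+V(\zeta_0)\frac{(1-\zeta)^2}{1-\zeta/\zeta_0}.$$

The first term is analytic for $|\zeta|\le1+8\alpha$. On the boundary circle $|1-\zeta|\le2|\zeta_0-\zeta|$, so the maximum principle bounds this term by $C$. The second term has gain at most

$$C3^{-p}\sum_{j\le p^2}(1+\alpha)^j\le C3^{-p}(p^2+1)e^{p/16}\le C.\qquad∎$$

**Theorem 7.2.** If the absolute constant $\delta$ is small enough, method (12) satisfies

$$\left(\mathbb E\|P(x_J-x_*)\|^2\right)^{1/2}\le Cp^2e^{-J/(32p)}.$$

*Proof.* Put $e_j=x_j-x_*$, $\xi_j=x_j-\operatorname{prox}(y_j)$ and $r_j=x_j-\hat x_j$, with $\xi_0=r_0=0$. For sequences of random vectors, write $\|a\|_*^2=\sum_{j=0}^J(1+\alpha)^{2j}|a_j|_s^2$. Lemma 6.2 gives $|\xi_j|_s\le\delta(|r_j|_s+|\xi_j|_s)$, and therefore

$$\|\xi\|_*\le2\delta\|r\|_*. \tag{13}$$

The errors obey $e_j=Y((1+\beta)e_{j-1}-\beta e_{j-2})+\xi_j$. Let $Q=I-((1+\beta)\zeta-\beta\zeta^2)Y$, which acts on $v_\ell$ as $Q_{\sigma_\ell^2}$. In generating functions, this recursion and (12) read

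$$Qe=\xi+(I-\beta\zeta Y)e_0,\qquad r=W\left(e-\frac{e_0}{1-\zeta}\right). \tag{14}$$

Eliminating $e$ gives

$$r=\frac W{1-\zeta}\,Q^{-1}\left[(1-\zeta)\xi-\zeta(I-Y)e_0\right].$$

Apply Lemma 7.1 to each eigencomponent of each realization. This yields $\|r\|_*\le C_1(\|\xi\|_*+|e_0|_s)$ for an absolute constant $C_1\ge1$. With $\delta=1/(4C_1)$, inequality (13) gives $\|\xi\|_*\le|e_0|_s\le\sqrt2$.

If $\lambda\ge\theta$, then $\lambda>4\alpha^2$. Both roots $\zeta_\pm$ are then non-real and have modulus at least $1+2\alpha$, so $1/Q_\lambda$ has gain at most $4/\alpha^2$. The first identity in (14) now gives $\|Pe\|_*\le Cp^2$. Keep the term $j=J$ and use $1+\alpha\ge e^{\alpha/2}$. ∎

## 8 Optimal Number of Epochs and Comments

Let $k(\epsilon)$ be the least $k\ge1$ with $\mathcal E_k\le\epsilon$. The preceding bounds combine as follows.

**Theorem 8.1.** If $L=\log(1/\epsilon)\ge C\log(2+\theta+1/\theta)$, then

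$$c\min\left\{\frac{L^2}{\log^2(L+\theta)}+\frac L{\sqrt\theta},\ L\sqrt\kappa\right\}\le k(\epsilon)\le C\min\left\{\frac{L^2}{\log^2(2+\theta)}+\frac L{\sqrt\theta},\ L\sqrt\kappa\right\}.$$

*Proof.* Proposition 3.1 gives $k(\epsilon)\le CL\sqrt\kappa$. For $\theta\ge1$, use Theorem 6.3 with $n=\lceil16L/\log(1+\theta)\rceil$. For $\theta<1$, use Theorem 7.2 with $p=\lceil\max\{64L,\theta^{-1/2}\}\rceil$ and $J=\lceil64pL\rceil$. The resulting errors are at most $C\epsilon^2$ and $Cp^2\epsilon^2$ respectively. Both are at most $\epsilon$ by the assumption on $L$. This proves the upper bound.

Now let $k=k(\epsilon)$. By (10) and (4),

$$L\le C\sqrt k\log(2k+\theta)+3k/\sqrt\kappa.$$

If the second term is at least $L/2$, then $k\ge L\sqrt\kappa/6$. Otherwise $k\ge cL^2/\log^2(L+\theta)$. Indeed, this is immediate for $k>L^2$, and for $k\le L^2$ we have $\log(2k+\theta)\le C\log(L+\theta)$.

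It remains to include the term $L/\sqrt\theta$. For $\theta>1/4$ it is at most $CL^2/\log^2(L+\theta)$. For $\theta\le1/4$, inequality (11) gives $L\le3k\sqrt\theta+\log(2k+2)$. If $k\le L/\sqrt\theta$, the last term is at most $L/2$ by the assumption on $L$. So $k\ge L/(6\sqrt\theta)$ in every case. ∎

The two sides agree up to a constant when $\theta\ge L$, when $\theta\le L^{-2}$, and when $L\ge\sqrt\kappa\log^2(L+\theta)$. Elsewhere they differ by at most a factor $O(\log^2L)$, which we have not removed.

The lower bounds are worst-case statements, and the hard problem depends on $k$. They already hold for consistent problems, so a nonzero residual is not the cause of the slowdown. The algorithms use consistency only in Lemma 6.1. For an inconsistent problem with $\|x_*\|\le1$ they can start at 0, and Theorems 6.3 and 7.2 then hold with an extra factor $\sqrt{1+M}$ in the error. All results assume exact arithmetic.
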